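# Flat Witnesses: A Short Proof of Convergence for Skew-Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that chooses its own goals should eventually spread them over every valid state. Pong et al. proposed Skew-Fit for this purpose and showed that, under regularity conditions, its goal distribution becomes uniform. Their analysis uses an interpolation between entropies, an argument by contradiction, and the calculus of exponential families. We give a proof that needs none of these. The main observation is that every entropy value $h$ is attained by the uniform distribution on a set of volume $e^h$. Testing the hypotheses on this one distribution proves the general convergence result in four sentences. The two companion results follow from Gibbs' inequality and dominated convergence. The same test also proves convergence of the algorithm without assuming that its skewing step is continuous, a property that we show can fail.

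## 1 Introduction

A self-supervised agent only practices the skills that its goals ask for, so a narrow goal distribution produces a narrow repertoire. Skew-Fit (Pong et al., 2020) widens this distribution by weighting visited states with a negative power of their estimated density and refitting the goal model to the result.

The guarantee for this procedure has three parts. The main result, Lemma 3.1 of that paper, says that iterating a continuous map that strictly raises entropy leads to the uniform distribution. Its Lemma 3.2 says that a small skew raises entropy whenever the true and estimated log densities are positively correlated. Its Lemma A.3 treats an exact density model. How much machinery do these statements need?

We argue that they need very little. Continuity in the main result refers to a pseudometric that sees only entropy. Any distribution with the right entropy is therefore a limit of the iterates, and we may choose the simplest one: a constant on a subset of the state space. We call it a *flat witness*.

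This paper has three contributions. First, we use a flat witness to prove the main result directly, in a slightly stronger form. Second, we prove both companion results without exponential families and without differentiating an entropy. Third, we use the witness again to pass from the lemmas to the algorithm, assuming continuity of the goal-reaching step alone.

## 2 Problem Formulation

We first fix the notion of convergence and then describe the iteration.

### 2.1 Measuring Coverage: The Entropy Pseudometric

The valid states form a compact set $\mathcal S\subset\mathbb R^n$ of volume $V=|\mathcal S|>0$, with uniform density $U=1/V$. We identify densities that agree almost everywhere. A density has *full support* if it is positive almost everywhere on $\mathcal S$. Write

$$\mathcal H(p)=-\int p\log p,\qquad d_{\mathcal H}(p,q)=|\mathcal H(p)-\mathcal H(q)|,$$

and let $\mathcal Q$ be the set of densities on $\mathcal S$ with finite entropy, on which $d_{\mathcal H}$ is a pseudometric. Appendix B covers infinite entropy and other reference measures, including finite state spaces.

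The only fact about entropy that we use is Gibbs' inequality, a consequence of $\log x\le x-1$. For densities $p$ and $r$,

$$\mathcal H(p)\le-\int p\log r. \tag{1}$$

Taking $r=U$ gives $\mathcal H(p)\le\log V=\mathcal H(U)$. The difference $d_{\mathcal H}(p,U)$ equals $D_{\mathrm{KL}}(p\,\|\,U)$, so convergence to $U$ in $d_{\mathcal H}$ is convergence in relative entropy.

### 2.2 Increasing Coverage: The Skew-Fit Iteration

Like Pong et al., we work with infinitely many samples. Round $t$ starts from a goal density $q_t$ and has three steps.

1. **Reach.** The policy pursues goals drawn from $q_t$. Its final states have density $p_t=\Pi q_t$, where $\Pi q=\int q(g)K(g,\cdot)\,dg$ and $K(g,\cdot)$ is the law of the final state given the goal $g$.
2. **Skew.** The states are reweighted to $r_t\propto p_t\,q_t^{\alpha}$, with $\alpha<0$.
3. **Fit.** The next goal density $q_{t+1}$ is fitted to $r_t$.

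## 3 Flat Witnesses: Identifying the Limiting Entropy

This section introduces the witness and states the three results.

### 3.1 Flat Distributions

A density is *flat* if it equals $u_A=\mathbf 1_A/|A|$ for a set $A\subseteq\mathcal S$ of positive volume. Its entropy is

$$\mathcal H(u_A)=\log|A|.$$

To produce a distribution of entropy $h\le\log V$, we therefore cut a piece of volume $e^h$ from $\mathcal S$. If the entropies of an iteration level off at $h$, continuity forces the iteration to make no progress on this piece. The piece must then be all of $\mathcal S$.

### 3.2 Convergence Analysis

We begin with the main result.

**Lemma 3.1.** *Let $\mathcal F:\mathcal Q\to\mathcal Q$ be continuous with respect to $d_{\mathcal H}$, and suppose that no flat $u\ne U$ satisfies $\mathcal H(\mathcal F(u))=\mathcal H(u)$. If a sequence $p_1,p_2,\ldots$ in $\mathcal Q$ satisfies*

$$\mathcal H(p_t)\le\mathcal H(\mathcal F(p_t))\le\mathcal H(p_{t+1})\quad\text{for all }t, \tag{2}$$

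*then $d_{\mathcal H}(p_t,U)\to0$.*

*In particular, if $\mathcal F$ is continuous and $\mathcal H(\mathcal F(p))\ge\mathcal H(p)$ for all $p$, with equality exactly at $p=U$, then every orbit $p_{t+1}=\mathcal F(p_t)$ converges to $U$ in $d_{\mathcal H}$.*

*Proof.* See Appendix A.1. ∎

The last sentence of the lemma is Lemma 3.1 of Pong et al. The stronger form has the same proof. It asks for strict improvement only at flat densities, and it allows any other steps between applications of $\mathcal F$, provided that they do not lower entropy.

The next result shows that a small skew is such a step.

**Lemma 3.2.** *Let $p\in\mathcal Q$, and let $q$ be a density that is positive $p$-almost everywhere. Suppose that $\log q$ and $\log p\cdot\log q$ are $p$-integrable and that*

$$\operatorname{Cov}_p[\log p,\log q]>0.$$

*Suppose also that $p_\alpha=p\,q^\alpha/Z_\alpha$, with $Z_\alpha=\mathbb E_p[q^\alpha]$, is defined and has finite entropy for all negative $\alpha$ near $0$. Then there is an $a<0$ such that $\mathcal H(p_\alpha)>\mathcal H(p)$ for all $\alpha\in[a,0)$.*

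*Proof.* See Appendix A.2. ∎

This is Lemma 3.2 of Pong et al. The integrability conditions, implicit there, say only that the covariance and the entropies in the statement exist as real numbers.

Finally, suppose that reaching and fitting are exact. A round with $\alpha\in[-1,0)$ then raises the density to the power $\gamma=1+\alpha$.

**Lemma 3.3.** *Let $p_1$ be any density on $\mathcal S$ with full support, let $\gamma\in[0,1)$, and let $p_{t+1}\propto p_t^{\gamma}$. Then $p_t\to U$ almost everywhere and in $L^1$, and $\mathcal H(p_t)\to\mathcal H(U)$.*

*Proof.* See Appendix A.3. ∎

This is Lemma A.3 of Pong et al., with the modes of convergence made explicit.

## 4 Proving Convergence of Skew-Fit with Flat Witnesses

Pong et al. apply their main lemma to the whole round $r_t\mapsto r_{t+1}$. Whenever that map satisfies their hypotheses, Lemma 3.1 gives their conclusion at once. However, continuity of the round does not follow from continuity of reaching and fitting, because skewing can be discontinuous (Section 6).

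We avoid this issue by applying Lemma 3.1 to the reaching step alone. We use their three assumptions on that step, with the first two required for every goal density $q\in\mathcal Q$:

- **(R1)** $\Pi q$ is a density on $\mathcal S$ with full support.
- **(R2)** $\mathcal H(\Pi q)\ge\mathcal H(q)$.
- **(R3)** $\Pi$ is continuous with respect to $d_{\mathcal H}$.

**Theorem 4.1.** *Assume (R1)–(R3). Consider a run of Skew-Fit in $\mathcal Q$, with an exponent that may vary between rounds, such that*

$$\mathcal H(p_t)\le\mathcal H(r_t)\le\mathcal H(q_{t+1})\quad\text{for all }t. \tag{3}$$

*Then $q_t$, $p_t$ and $r_t$ all converge to $U$ in $d_{\mathcal H}$.*

*Proof.* See Appendix A.4. ∎

The first inequality in (3) holds when $(p_t,q_t)$ satisfies the hypotheses of Lemma 3.2 and the exponent is close enough to $0$. The second holds when the fit is exact. Some condition of this kind on the fit is unavoidable, since a fit that ignores its data is continuous.

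The theorem needs no continuity of skewing or fitting, and no lower bound on $|\alpha|$. It even permits $\alpha=0$. Thus (R1)–(R3) are strong assumptions, and convergence under them does not by itself explain why skewing helps in practice.

## 5 Related Work

The closest work is Pong et al. (2020), and we know of no other proof of their main lemma. Their argument and ours share a classical outline: a monotone quantity converges, and continuity shows that a limit admits no further progress (Zangwill, 1969). Allowing extra steps that do not worsen the objective, as in (2), is the spacer-step device from the same literature (Zangwill, 1969; Luenberger & Ye, 2008). The idea of testing a distribution with the limiting entropy is also in Pong et al. They obtain one from a mixture, which relies on the continuity of entropy along mixtures, and then derive a contradiction from two distinct limits. Our contribution is to use a flat witness instead. Its entropy can be read off, and its shape is what makes Theorem 4.1 work. The interpretation of $e^{\mathcal H}$ as a volume is standard (Cover & Thomas, 2006).

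For a single skew, Pong et al. differentiate the exponential-family entropy formula of Nielsen & Nock (2010). The same derivative identity appears in recent work on reward tilting (Liu, 2026). We use a one-sided bound instead, which combines Gibbs' inequality with the familiar fact that reweighting changes a mean by a covariance (Price, 1970). Related entropy comparisons are known for powers of a density (Zinn, 2016) and for prioritized goal replay (Zhao et al., 2019).

The exact iteration is a case of tempering, or entropic mirror descent. Korba & Portier (2022) and Chopin et al. (2023) give convergence rates when $D_{\mathrm{KL}}(U\,\|\,p_1)$ is finite. Braun et al. (2026) solve the recursion in closed form to obtain a rate for finitely many component weights. Our proof of Lemma 3.3 uses this known closed form. It gives no rate, but it places no condition on $p_1$ beyond full support.

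## 6 Examples

We use three examples to answer the following questions: **(1)** Can the main lemma be proved without a witness? **(2)** Is skewing continuous in $d_{\mathcal H}$? **(3)** Does positive covariance imply that the skewed density exists?

**Is a Witness Needed?** Choose densities $p_t$ whose entropies increase strictly to some $h<\log V$, and replace $\mathcal Q$ by $\{U,p_1,p_2,\ldots\}$. Every point of this family is isolated, so the map that fixes $U$ and sends $p_t$ to $p_{t+1}$ is continuous. It strictly raises entropy away from $U$, yet the orbit of $p_1$ does not approach $U$. Any proof must therefore use the presence in $\mathcal Q$ of some further distribution. Ours uses exactly one.

**Is Skewing Continuous?** Fix $\gamma\in(0,1)$ and let $T(p)\propto p^\gamma$. By Lemma 3.3, some $p\in\mathcal Q$ with full support has $\mathcal H(T(p))\ne\mathcal H(p)$. Let $u$ be flat with $\mathcal H(u)=\mathcal H(p)$. Since $T(u)=u$,

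$$d_{\mathcal H}(p,u)=0\qquad\text{but}\qquad d_{\mathcal H}(T(p),T(u))>0,$$

so $T$ is discontinuous. Restricting to full support does not help. For the two-valued densities $u_\varepsilon=(1-\varepsilon)u+\varepsilon U$, both $\mathcal H(u_\varepsilon)$ and $\mathcal H(T(u_\varepsilon))$ tend to $\mathcal H(p)$ as $\varepsilon\to0$. This is also why Lemma 3.3 has its own proof.

**Does the Skewed Density Exist?** On $[0,1]$, take $p(s)=2s$ and $q(s)\propto\exp(-s^{-1/2})$. Both log densities are strictly increasing and square-integrable under $p$, so their covariance is positive. Nevertheless, $Z_\alpha=\infty$ for every $\alpha<0$. The existence of $p_\alpha$ must therefore be assumed in Lemma 3.2.

## 7 Conclusion

We gave short, self-contained proofs of the three results behind Skew-Fit. The main one reduces to testing a single flat density, and the other two reduce to Gibbs' inequality and dominated convergence. The flat witness also yields convergence of the algorithm without continuity of skewing or fitting. As in the original analysis, these statements concern the infinite-sample iteration under strong regularity assumptions.

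## References

Braun, C. V., Burghoff, T., and Toussaint, M. Manifold sampling via entropy maximization. arXiv:2605.12338, 2026.

Chopin, N., Crucinio, F. R., and Korba, A. A connection between tempering and entropic mirror descent. arXiv:2310.11914, 2023.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Korba, A. and Portier, F. Adaptive importance sampling meets mirror descent: A bias-variance tradeoff. In *AISTATS*, 2022. arXiv:2110.15590.

Liu, Y. There is no free lunch in RLVR: Every pass@1 gain has a pass@k price. arXiv:2610.39295, 2026.

Luenberger, D. G. and Ye, Y. *Linear and Nonlinear Programming*, 3rd edition. Springer, 2008.

Nielsen, F. and Nock, R. Entropies and cross-entropies of exponential families. In *ICIP*, pp. 3621–3624, 2010.

Pong, V. H., Dalal, M., Lin, S., Nair, A., Bahl, S., and Levine, S. Skew-Fit: State-covering self-supervised reinforcement learning. In *ICML*, 2020. arXiv:1903.03698.

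Price, G. R. Selection and covariance. *Nature*, 227:520–521, 1970.

Zangwill, W. I. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

Zhao, R., Sun, X., and Tresp, V. Maximum entropy-regularized multi-goal reinforcement learning. In *ICML*, pp. 7553–7562, 2019.

Zinn, J. A. An information-theoretic foundation for the weighted updating model. arXiv:1602.02391, 2016.

## A Proofs

### A.1 Proof of Lemma 3.1

By (2), $\mathcal H(p_t)$ and $\mathcal H(\mathcal F(p_t))$ increase to a common limit $h\le\log V$. The volume of $\{s\in\mathcal S:s_1\le c\}$ grows continuously from $0$ to $V$ with $c$, so one of these sets has volume $e^h$, and its flat density $u$ has entropy $h$. Then $d_{\mathcal H}(p_t,u)\to0$, and continuity of $\mathcal F$ gives

$$\mathcal H(\mathcal F(u))=\lim_{t\to\infty}\mathcal H(\mathcal F(p_t))=h=\mathcal H(u).$$

Hence $u=U$, and so $h=\mathcal H(U)$. ∎

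### A.2 Proof of Lemma 3.2

All expectations and covariances are under $p$. Let $\ell_\alpha=(q^\alpha-1)/\alpha$, which tends to $\log q$ as $\alpha\uparrow0$. Applying (1) with $r=p_\alpha$ gives

$$
\begin{aligned}
\mathcal H(p_\alpha)-\mathcal H(p)
&\ge \mathbb E[\log p_\alpha]-\frac{\mathbb E[q^\alpha\log p_\alpha]}{Z_\alpha}
=-\frac{\operatorname{Cov}[q^\alpha,\ \log p+\alpha\log q]}{Z_\alpha}\\
&=\frac{|\alpha|}{Z_\alpha}\Big(\operatorname{Cov}[\ell_\alpha,\log p]+\operatorname{Cov}[q^\alpha,\log q]\Big).
\end{aligned}
$$

By dominated convergence, the bracket tends to $\operatorname{Cov}[\log q,\log p]+0>0$. It is therefore positive on some interval $[a,0)$, as claimed.

It remains to exhibit the dominating functions, which also show that the terms above are finite. Choose $b>0$ with $p_{-b},p_{-2b}\in\mathcal Q$, and put $W=1+q^{-b}$. For $\alpha\in[-b,0)$, convexity of $\alpha\mapsto q^\alpha$ places $\ell_\alpha$ between $\ell_{-b}$ and $\log q$. Thus

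$$q^\alpha\le W,\qquad|\ell_\alpha|\le|\log q|+W/b.$$

Since $\log p$, $\log q$ and their product are integrable, we only need $q^{-b}$, $q^{-b}\log q$ and $q^{-b}\log p$ to be integrable.

- The first has mean $Z_{-b}<\infty$.
- The second is bounded in absolute value by $|\log q|+q^{-2b}/b$.
- For the third, write $\log p=\log p_{-b}+b\log q+\log Z_{-b}$ and use the finiteness of $\mathcal H(p_{-b})$. ∎

### A.3 Proof of Lemma 3.3

For $t\ge2$ we have $p_t=f_t/\int f_t$, where $f_t=p_1^{\,\gamma^{t-1}}\le1+p_1$, and $f_t\to1$ almost everywhere. Once $\gamma^{t-1}\le\frac12$, we also have $|f_t\log f_t|\le1+f_t^2\le2+p_1$. Dominated convergence gives $f_t\to1$ in $L^1$ and $\int f_t\log f_t\to0$. Hence $p_t\to U$ almost everywhere and in $L^1$, and

$$\mathcal H(p_t)=\log\int f_t-\frac{\int f_t\log f_t}{\int f_t}\longrightarrow\log V.\qquad∎$$

### A.4 Proof of Theorem 4.1

By (R2) and (3),

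$$\mathcal H(q_t)\le\mathcal H(\Pi q_t)\le\mathcal H(r_t)\le\mathcal H(q_{t+1}).$$

It therefore suffices to apply Lemma 3.1 to $\mathcal F=\Pi$ and the sequence $(q_t)$. Only the condition on flat densities needs checking.

Since $U$ is the unique maximizer of entropy, (R2) gives $\Pi U=U$. A Markov kernel is linear and preserves order, so $u_A\le(V/|A|)\,U$ implies $\Pi u_A\le1/|A|$. Consequently,

$$\mathcal H(\Pi u_A)=\mathbb E_{\Pi u_A}[-\log\Pi u_A]\ge\log|A|=\mathcal H(u_A),$$

with equality only if $\Pi u_A=1/|A|$ almost everywhere on the set where it is positive. By (R1), that set has volume $V$. Equality thus forces $|A|=V$, that is, $u_A=U$. ∎

## B Other Conventions

The three results of Pong et al. do not depend on the conventions of Section 2.1.

**Infinite Entropy.** Suppose that $\mathcal Q$ also contains distributions of entropy $-\infty$, such as singular ones. The strict increase assumed in their main lemma gives $\mathcal H(p_2)>-\infty$, so Appendix A.1 applies from $t=2$ onward.

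**Other Reference Measures.** Appendices A.2 and A.3 hold unchanged when volume is replaced by any finite nonzero measure. In their main lemma, strictness is assumed at every $p\ne U$, so Appendix A.1 needs only some density $u$ of entropy $h$.

- On a finite state space, take any limit point of $(p_t)$ in the simplex.
- For a general finite measure, take their mixture $m_\lambda=(1-\lambda)p_1+\lambda U$. Convexity gives $-1/e\le m_\lambda\log m_\lambda\le|p_1\log p_1|+|U\log U|$. By dominated convergence, $\mathcal H(m_\lambda)$ is continuous on $[0,1]$, so it takes the value $h$.
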